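# Confidence intervals for sparse Cox models under feedback: how many well-conditioned periods are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference for an $s$-sparse vector of $p$ Cox regression coefficients when covariates and censoring may depend on the past of all subjects, so that the information matrix need not converge. Follow-up is divided into $m$ periods, each with at most $n/m$ failures. We assume bounded covariates, a restricted fourth moment bound and $H:=s\log(np)=o(n^{1/2})$. We also assume that the information in each period has sparse eigenvalues, of order about $msH$, in a fixed interval $[\kappa_1,\kappa_2]\subset(0,\infty)$. If $m/\log H\to\infty$, we construct asymptotically exact intervals of length $O_p(n^{-1/2})$. We then find the order of the minimax length, for a sufficiently large covariate bound and when $m^{3/2}H=o(n^{1/2})$, $p\ge\max(n,s^3)$ and $s/\log\log p\to\infty$. With $\rho=(\kappa_2-\kappa_1)/(\kappa_2+\kappa_1)$, there is a sharp threshold at $m=\log H/\{2\log(1/\rho)\}$. The minimax length has order $\rho^m(H/n)^{1/2}$ below it and $n^{-1/2}$ above it.

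## 1 Introduction

In the counting process form of the model of Cox (1972), subject $i$ fails at time $t$ with intensity
$$
Y_i(t)\lambda_0(t)\exp\{\beta^{o\top}Z_i(t)\}. \tag{1}
$$
Here $Y_i$ is an at-risk indicator, $Z_i$ is a $p$-variate covariate process, and $\lambda_0$ and $\beta^o$ are unknown. The processes $Y_i$ and $Z_i$ need only be predictable. The model therefore allows *feedback*: the failures of some subjects may change the covariates and censoring of others. This happens in adaptive trials, in epidemics, and whenever a risk score fitted to earlier patients guides the treatment of later ones.

The distribution theory is narrower than the model. For fixed $p$, Andersen and Gill (1982) impose *asymptotic stability*, which requires the moments of the covariates in the risk sets to have deterministic limits. Yu, Bradic and Samworth (2021) set out to avoid this assumption in high dimensions. They adapt the debiased Lasso of Zhang and Zhang (2014) and van de Geer et al. (2014), assuming independent and identically distributed subjects, external covariates and a sparse inverse information matrix. Related work also takes the subjects to be independent (Fang et al., 2017; Kong et al., 2018; Xia et al., 2023; Fan et al., 2026; Schemet and Friedrich-Welz, 2026).

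We ask what is possible with neither stability nor independence. Let $\beta^o$ be $s$-sparse and put $H:=s\log(np)$. Divide follow-up into $m$ periods, and suppose that the information in each period has condition number at most $(1+\rho)/(1-\rho)$ on sparse vectors. Feedback is allowed both within and between periods. Under the boundedness, moment and growth conditions of Section 3.1, we obtain three results.

First, if $m/\log H\to\infty$, a simple recursion gives an asymptotically normal pivot and intervals of length $O_p(n^{-1/2})$ (Theorem 1). The sparsity requirement is $H=o(n^{1/2})$, and no inverse information matrix has to be sparse. When the periods share a common information matrix, the variance is at most the classical one.

Second, logarithmically many periods are necessary. Under some further growth conditions, Theorem 2 gives the order of the minimax length, and shows that the root-$n$ rate begins at
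$$
m_*:=\frac{\log H}{2\log(1/\rho)}
$$
periods. If only the pooled information is well conditioned ($m=1$), one coefficient is as hard to estimate as the whole vector. Even convergence of the cumulative information to a known limit, uniformly in time, does not restore the root-$n$ rate.

Third, we exhibit designs in which the pooled information overstates by an arbitrarily large factor what any test valid under feedback can use. In these designs our test has the best possible asymptotic power (Theorem 3).

The closest earlier work concerns adaptively collected data in linear regression. Predictable debiasing weights, whose bias is a product of contractions, were introduced by Deshpande et al. (2018). Khamaru et al. (2025) use a conservation identity like (8) below to obtain a normal limit without stability, in low dimensions and at the cost of a logarithmic factor. Deshpande et al. (2023) treat sparse models in which sample covariances concentrate. Lin et al. (2025) use known assignment probabilities, and Zhang et al. (2020) exclude feedback within batches. Lattimore (2023) and Lin et al. (2023) show that adaptivity can inflate the error in one direction by the square root of the dimension, which corresponds to our case $m=1$.

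Our construction adds a sparse form of the recursion and a normalisation that removes the logarithmic loss. To our knowledge, the dependence of the minimax length on $m$ is new. Its proof combines the second moment method for sparse detection (Ingster et al., 2010; Cai and Guo, 2017) with a sequential form of the planting argument of Achlioptas and Coja-Oghlan (2008).

Section 2 describes the procedure, Section 3 gives the results and proofs, and the Appendix contains a standard concentration lemma. The results are asymptotic, and we report no numerical experiments.

We write $\|\cdot\|_1$, $\|\cdot\|$ and $\|\cdot\|_\infty$ for the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms, and $e_j$ for the $j$th coordinate vector. A vector is $d$-sparse if it has at most $d$ non-zero entries, and $v_S$ is $v$ with its entries outside $S$ set to zero. A *sign* is uniform on $\{-1,1\}$. The standard normal distribution function is $\Phi$, and $q_\alpha:=\Phi^{-1}(1-\alpha)$. The constant $C$ may change from line to line, and depends only on $B,\kappa_1,\kappa_2$ of Section 3.1.

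## 2 Methodology

We observe finitely many counting processes with no common jumps and with intensities (1) relative to a filtration $(\mathcal F_t)$. We also observe the $Y_i$ and $Z_i$, and we suppose that $\|Z_i(t)\|_\infty\le B$. Let $t_1<t_2<\cdots$ be the failure times, and let $i_k$ be the subject who fails at $t_k$. Put
$$
w_{ki}(\beta):=\frac{Y_i(t_k)e^{\beta^\top Z_i(t_k)}}{\sum_{i'}Y_{i'}(t_k)e^{\beta^\top Z_{i'}(t_k)}}.
$$
On $\{t_k<\infty\}$, we have (Brémaud, 1981, Chapter II, T15)
$$
\mathbb P(i_k=i\mid\mathcal F_{t_k-})=w_{ki}(\beta^o). \tag{2}
$$
Write $E_{k,\beta}$ and $\mathrm{Cov}_{k,\beta}$ for the moments of a vector $Z$ that equals $Z_i(t_k)$ with probability $w_{ki}(\beta)$. We omit $\beta$ when it is $\beta^o$.

Fix integers $m\le n$ and observable stopping times $0=\tau_0\le\cdots\le\tau_m$ such that each *period* $\mathcal B_j:=\{k:\tau_{j-1}<t_k\le\tau_j\}$ has at most $n/m$ elements. The basic example divides the first $n$ failures into $m$ equal runs. For period $j$, define
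$$
\ell_j(\beta):=\frac mn\sum_{k\in\mathcal B_j}\log w_{ki_k}(\beta),\qquad
V_j(\beta):=-\ddot\ell_j(\beta)=\frac mn\sum_{k\in\mathcal B_j}\mathrm{Cov}_{k,\beta}(Z),
$$
and set $V_j:=V_j(\beta^o)$.

The following example shows why the usual debiasing fails. By a *refreshed cohort* we mean $2n$ subjects with $\lambda_0=1$, each failing at most once and followed until the $n$th failure. At time zero and after each failure, the survivors receive new covariates, drawn independently from a common law that may depend on the past.

**Example 1.** In a refreshed cohort, let all covariates be independent signs for the first $n/2$ failures. Afterwards, let the first covariate be $\varepsilon+\zeta Z^{(J)}$ instead. Here $\varepsilon$ is a new sign, $\zeta>0$ is fixed, and $Z^{(J)}$ is covariate $J\ne1$. The average $\Sigma$ of the two covariance matrices satisfies
$$
\Sigma^{-1}e_1=\frac{e_1-\zeta e_J/2}{1+\zeta^2/4}. \tag{3}
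$$
Suppose that $\beta^o=0$, and that $J$ is chosen to have the largest score in the first half. The leading error term of the usual debiased estimator is the inner product of (3) with the average score. It equals $O_p(n^{-1/2})$ minus a positive multiple of the largest of $p-1$ independent first-half scores. After multiplication by $n^{1/2}$, it tends to $-\infty$ as $n,p\to\infty$.

### 2.1 Initial estimators

At the end of period $j$, compute the Lasso estimator
$$
\hat\beta_j\in\operatorname*{argmin}_{\beta}\Bigl\{-\frac1j\sum_{i\le j}\ell_i(\beta)+\lambda_j\|\beta\|_1\Bigr\},\qquad
\lambda_j:=8B\Bigl\{\frac{m\log(np)}{jn}\Bigr\}^{1/2}.
$$
Set $\hat V_j:=V_j(\hat\beta_j)$ and $\hat\beta:=\hat\beta_m$.

### 2.2 The debiasing directions

The target is $c^\top\beta^o$, where $\|c\|=1$. The tuning parameters are a step size $\eta>0$ and positive integers $m_0\le m$ and $L$. We require $c$ to be $L$-sparse. Start from $y_0:=0$ and $S_0:=\operatorname{supp}(c)$. For $j=1,\dots,m$:

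1. Set $z_j:=y_{j-1}+a_jc$, where
$$
a_j:=\bigl[\{1+(c^\top y_{j-1})^2\}^{1/2}-c^\top y_{j-1}\bigr]\mathbb 1_{\{j\le m_0\}}.
$$
2. After observing period $j$, set $x_j:=z_j-\eta\hat V_jz_j$.
3. Form $S_j$ by adding to $S_{j-1}$ the $L$ other coordinates at which $x_j$ is largest in absolute value, or all of them if fewer remain. Set $y_j:=(x_j)_{S_j}$.

With $A:=\sum_ja_j$, define
$$
\hat b:=c^\top\hat\beta+\frac\eta A\sum_{j=1}^mz_j^\top\dot\ell_j(\hat\beta),\qquad
\hat\sigma:=\frac{(\eta m_0m/2)^{1/2}}{A}.
$$
The interval is $\hat b\pm q_{\alpha/2}\hat\sigma n^{-1/2}$.

The direction $z_j$ is fixed before period $j$ begins. The vector $y_j$ records the sensitivity to the initial estimator that has not yet been cancelled, and each later period cancels a fraction of it. The choice of $a_j$ gives
$$
\|z_j\|^2=\|y_{j-1}\|^2+\mathbb 1_{\{j\le m_0\}}, \tag{4}
$$
which will make the accumulated variance asymptotically deterministic.

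Put $\Delta:=\hat\beta-\beta^o$ and $g:=\sum_j(x_j-y_j)$. Summing the recursion gives $y_m+g=Ac-\eta\sum_j\hat V_jz_j$. Hence
$$
A(\hat b-c^\top\beta^o)=M+(y_m+g)^\top\Delta+Q, \tag{5}
$$
where
$$
M:=\eta\sum_jz_j^\top\dot\ell_j(\beta^o),\qquad
Q:=\eta\sum_jz_j^\top\Bigl\{\hat V_j-\int_0^1V_j(\beta^o+t\Delta)\,dt\Bigr\}\Delta.
$$

## 3 Theory

### 3.1 Assumptions and main results

Let $d:=(m+1)L$. The constants $B$ and $0<\kappa_1<\kappa_2$ are fixed, and $\rho:=(\kappa_2-\kappa_1)/(\kappa_2+\kappa_1)$. The model and the tuning parameters may depend on $n$.

**(A1)** We have $\|Z_i(t)\|_\infty\le B$ for all $i,t$. The vector $\beta^o$ is $s$-sparse, where $s\ge1$ and $H=s\log(np)=o(n^{1/2})$.

The next two conditions are required to hold, for all $j$ simultaneously, with probability tending to one.

**(A2)** For every $d$-sparse unit vector $v$, we have $\kappa_1\le v^\top V_jv\le\kappa_2$.

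**(A3)** For every $s$-sparse unit vector $v$,
$$
\frac mn\sum_{k\in\mathcal B_j}E_k\bigl[\{v^\top(Z-E_kZ)\}^4\bigr]\le B^4.
$$

These conditions concern only the realised risk sets. The matrices $V_j$ may remain random in the limit, and a single risk set may be small or degenerate. Covariates may be internal and discontinuous, and events may recur. However, (A2) and (A3) do not follow from the assumptions of Yu et al. (2021), whose eigenvalue condition concerns only the pooled information.

For a concrete case, take $r\ge n$ subjects with independent and identically distributed, time-constant, sub-Gaussian covariates satisfying (A1). Suppose that $\beta^{o\top}Z$ is bounded, that projections onto unit vectors have uniformly bounded densities, and that $d\log(np)=o(r)$. Suppose also that $n$ failures occur while a fixed fraction of the cohort remains at risk. Then (A2) and (A3) hold for equal runs of these failures, with suitable constants, *whatever rule decides who is at risk*.

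To see this, note that the non-zero weights are of order $1/r$, so the upper bounds follow from Lemma 8. Slabs with $d$-sparse normals have VC dimension $O(d\log(np))$. Thus, with probability tending to one, no slab of a sufficiently small fixed width contains half of any risk set. This gives the lower bound.

Define the classical variance of period $j$, restricted to sparse directions, by
$$
\theta_j:=\sup\{(c^\top v)^2/v^\top V_jv:\ v\ne0\text{ is }d\text{-sparse}\}.
$$
It is at most $c^\top V_j^{-1}c$ when $V_j$ is invertible.

**Theorem 1.** *Assume (A1)–(A3), and suppose that*
$$
\frac L{sH}\to\infty,\qquad \frac dn\to0,\qquad\eta\to0,\qquad\frac{m_0}m\to1,\qquad\frac{\eta(m-m_0)}{\log H}\to\infty.
$$
*Then $n^{1/2}(\hat b-c^\top\beta^o)/\hat\sigma\xrightarrow{d}N(0,1)$. Moreover,*
$$
\hat\sigma^2\le\{1+o_p(1)\}\Bigl(\frac1m\sum_{j=1}^m\theta_j^{-1/3}\Bigr)^{-3}\le\frac{1+o_p(1)}{\kappa_1}.
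$$

If $m/\log H\to\infty$, one may take $\eta=(\log H/m)^{1/3}$ and $m_0=m-\lceil\eta m\rceil$. Since $sH\log H\le H^2=o(n)$, all the displayed conditions then hold when $m/\log H$ and $L/(sH)$ diverge sufficiently slowly.

If all the $V_j$ approach one positive definite matrix $\Sigma$, uniformly over $d$-sparse unit vectors, then $\hat\sigma^2\le c^\top\Sigma^{-1}c+o_p(1)$. When the information changes over time, $\hat\sigma^2$ can exceed the classical pooled variance. Theorem 3 shows that such a loss can be unavoidable, though we do not claim that our constant is optimal for every design.

For the minimax result, let $2m$ divide $n$, let the periods be equal runs of the first $n$ failures, and stop observation at $t_n$. Take $L=\lceil sH\rceil$. Let $\mathcal P$ be the class of models satisfying (A1) in which (A2) and (A3) hold with probability at least $1-1/n$. Define
$$
\mathcal L_\alpha(\mathcal P):=\inf_I\sup_{P\in\mathcal P}\mathbb E_P\operatorname{length}(I),
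$$
where $I$ ranges over intervals that cover $\beta^o_1$ with probability at least $1-\alpha$ throughout $\mathcal P$.

**Theorem 2.** *Fix $\alpha\in(0,1/2)$, and let $B$ be sufficiently large in terms of $\kappa_1,\kappa_2$. Suppose that $m^{3/2}H=o(n^{1/2})$, $p\ge\max(n,s^3)$ and $s/\log\log p\to\infty$. Then*
$$
\mathcal L_\alpha(\mathcal P)\asymp\frac R{n^{1/2}},\qquad
R:=\min_{1\le m_0\le m}\max\Bigl\{\Bigl(\frac m{m_0}\Bigr)^{1/2},\ \rho^{m-m_0+1}H^{1/2}\Bigr\}.
$$
*In particular, for each fixed $\epsilon>0$,*
$$
\mathcal L_\alpha(\mathcal P)\asymp
\begin{cases}\rho^m(H/n)^{1/2}&\text{if }m\le(1-\epsilon)m_*,\\ n^{-1/2}&\text{if }m\ge(1+\epsilon)m_*.\end{cases}
$$
*The same conclusions hold for the subclass of $\mathcal P$ in which, with probability at least $1-1/n$, every $d$-sparse unit vector $v$ satisfies*
$$
\max_{i\le n}\Bigl|\frac1n\sum_{k\le i}v^\top\mathrm{Cov}_k(Z)v-\frac in\Bigr|\le\frac Cm. \tag{6}
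$$

When $m\to\infty$, condition (6) is the integrated form of stability that the martingale central limit theorem uses. With $m=\lfloor m_*/2\rfloor$, it holds with a known limit and an error of order $1/\log H$. The minimax length is nevertheless of order $H^{1/4}n^{-1/2}$.

For the last result, fix $\zeta,h>0$. Let $P_J$ be the model of Example 1 with $J\in\{2,\dots,p\}$ chosen in advance and $\beta^o=hn^{-1/2}(e_1-\zeta e_J)$.

**Theorem 3.** *Let $c=e_1$, $s\ge2$, $p\to\infty$ and $d\log(np)=o(n)$. Let $m$ be even and divide $n$, and choose the tuning parameters as in Theorem 1. Let $B,1/\kappa_1,\kappa_2$ be sufficiently large in terms of $\zeta$. Suppose that tests $\psi_n$ have asymptotic level $\alpha$ along every sequence of models with $\beta^o=0$ that satisfies (A1)–(A3). Then*
$$
\limsup_{n\to\infty}\frac1{p-1}\sum_{J=2}^p\mathbb E_{P_J}\psi_n\le\Phi(h-q_\alpha).
$$
*The test that rejects when $n^{1/2}\hat b/\hat\sigma>q_\alpha$ attains this bound.*

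By (3), the pooled efficient information in these designs is $1+\zeta^2/4$. Validity under feedback reduces the usable information to $1$, even though $J$ is not selected from the data under $P_J$.

### 3.2 Proof of Theorem 1

We bound the errors of the initial estimators, analyse the recursion, and then treat the terms of (5). Here and in Section 3.3, we rescale the covariates, and with them $\beta^o$, $B$ and $\eta$, so that $\kappa_1=1-\rho$ and $\kappa_2=1+\rho$.

#### 3.2.1 The initial estimators

The ratio $w_{ki}(\beta)/w_{ki}(\beta')$ is at most $e^{2B\|\beta-\beta'\|_1}$. Since a variance is a minimum of second moments,
$$
v^\top\mathrm{Cov}_{k,\beta}(Z)v\le e^{2B\|\beta-\beta'\|_1}\,v^\top\mathrm{Cov}_{k,\beta'}(Z)v. \tag{7}
$$
The same comparison holds for fourth central moments, with an extra factor of $16$.

Let $\Omega$ be the event that the inequalities in (A2) and (A3) hold and that $\|j^{-1}\sum_{i\le j}\dot\ell_i(\beta^o)\|_\infty\le\lambda_j/2$ for every $j$. By (2) and Azuma's inequality, the last requirement fails with probability at most $2mp(np)^{-2}$. Thus $\mathbb P(\Omega)\to1$. The next argument follows Huang et al. (2013).

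**Lemma 4.** *Assume (A1), $L\ge sH$ and $d=o(n)$. For large $n$, on $\Omega$, the errors $\Delta_j:=\hat\beta_j-\beta^o$ satisfy*
$$
\|\Delta_j\|+s^{-1/2}\|\Delta_j\|_1\le C\Bigl(\frac{mH}{jn}\Bigr)^{1/2},\qquad \|\Delta_j\|_1\le C\Bigl(\frac dn\Bigr)^{1/2}.
$$

*Proof.* Put $\Gamma:=j^{-1}\sum_{i\le j}V_i$ and $S:=\operatorname{supp}(\beta^o)$. Let $v$ lie on the segment from $0$ to $\Delta_j$, with $\|v\|_1\le1$. By convexity, the Lasso objective is no larger at $\beta^o+v$ than at $\beta^o$. Taylor's formula and (7) give
$$
e^{-2B}v^\top\Gamma v\le\lambda_j(3\|v_S\|_1-\|v_{S^c}\|_1).
$$
In particular, $\|v\|_1\le4s^{1/2}\|v\|$.

Split $v$ into pieces $v^{(0)},v^{(1)},\dots$ of $d$ entries each, in decreasing order of magnitude. Then $\sum_{i\ge1}\|v^{(i)}\|\le d^{-1/2}\|v\|_1$, so (A2) yields
$$
(v^\top\Gamma v)^{1/2}\ge\kappa_1^{1/2}\|v\|-Cd^{-1/2}\|v\|_1\ge\tfrac12\kappa_1^{1/2}\|v\|,
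$$
because $s/d\le1/H\to0$. Hence $\|v\|\le C\lambda_js^{1/2}$ and $\|v\|_1\le C\lambda_js\le C(d/n)^{1/2}<1$. No point of the segment can therefore have $\ell_1$ norm one, and we may take $v=\Delta_j$. ∎

By (7), the quadratic forms of $\hat V_j$ and $V_j$ agree on $\Omega$ up to a factor $1+O((d/n)^{1/2})$. The principal submatrices of $\hat V_j$ of order at most $d$ therefore have eigenvalues in $[1-\rho',1+\rho']$, where $\rho':=\rho+C(d/n)^{1/2}$. For large $n$, we have $\rho'\le(1+\rho)/2$.

#### 3.2.2 The recursion

**Lemma 5.** *Under the conditions of Lemma 4, let $1/m_0\le\eta\le1$ and $\gamma:=1-\eta(1-\rho')$. For large $n$, on $\Omega$:*

*(i) $\|z_j\|\le C\eta^{-1/2}\gamma^{(j-m_0)_+}$ and $\|y_m\|\le C\eta^{-1/2}\gamma^{m-m_0+1}$;*

*(ii) $\|g\|_\infty\le Cm_0(\eta/L)^{1/2}$;*

*(iii) $2a_jc^\top z_j\ge1$ for $j\le m_0$, and $A\ge\eta^{1/2}m_0/C$;*

*(iv) we have*
$$
2\eta(1-\eta)\sum_jz_j^\top\hat V_jz_j\le m_0-\|y_m\|^2\le2\eta\sum_jz_j^\top\hat V_jz_j. \tag{8}
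$$

*Proof.* The vector $z_j$ is supported on $S_{j-1}\subseteq S_j$, and $|S_j|\le d$. Writing $G_j$ for the principal submatrix of $\hat V_j$ on $S_j$, we have $y_j=(I-\eta G_j)z_j$ on $S_j$. Hence $\|y_j\|\le\gamma\|z_j\|$. Together with (4), this gives $\|z_j\|^2\le(1-\gamma^2)^{-1}\le C/\eta$ for $j\le m_0$, and geometric decay afterwards. This proves (i).

Outside $S_{j-1}$, we have $x_j=-\eta\hat V_jz_j$. Each discarded entry is no larger in absolute value than each of the $L$ newly retained entries. Therefore
$$
\|x_j-y_j\|_\infty\le\eta L^{-1/2}\|G_jz_j\|\le2\eta L^{-1/2}\|z_j\|.
$$
Summing, and using (i) and $1/\eta\le m_0$, gives (ii).

For $j\le m_0$, equation (4) reads $1=2a_jc^\top z_j-a_j^2$. Thus $2a_jc^\top z_j\ge1$ and $a_j\ge1/(2\|z_j\|)$, which gives (iii).

Finally,
$$
\|z_j\|^2-\|y_j\|^2=2\eta z_j^\top G_jz_j-\eta^2\|G_jz_j\|^2,\qquad\|G_jz_j\|^2\le2z_j^\top G_jz_j.
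$$
By (4), the differences $\|z_j\|^2-\|y_j\|^2$ sum to $m_0-\|y_m\|^2$. This proves (iv). ∎

#### 3.2.3 The dominant term

**Proposition 6.** *Under the conditions of Theorem 1, $\{2n/(\eta m_0m)\}^{1/2}M\xrightarrow{d}N(0,1)$.*

*Proof.* Since $z_j$ is $\mathcal F_{\tau_{j-1}}$-measurable, (2) shows that $M$ is a sum of at most $n$ bounded martingale differences
$$
\frac{\eta m}n\,z_j^\top\{Z_{i_k}(t_k)-E_kZ\},\qquad k\in\mathcal B_j.
$$
Their conditional variances sum to
$$
\langle M\rangle=\frac{\eta^2m}n\sum_jz_j^\top V_jz_j. \tag{9}
$$
The conditions imply $\eta m_0\to\infty$, so $\|y_m\|^2\le C/\eta=o(m_0)$ on $\Omega$. By (8), uniformly on $\Omega$,
$$
\sum_jz_j^\top V_jz_j=\{1+o(1)\}\frac{m_0}{2\eta}. \tag{10}
$$
The normalised conditional variance therefore tends to one in probability.

On $\Omega$ we also have $\|z_j\|_1\le C(d/\eta)^{1/2}$. Every possible value of a normalised difference is then at most $C\{dm/(nm_0)\}^{1/2}=o(1)$ in absolute value. This gives the conditional Lindeberg condition, and the martingale central limit theorem applies (Hall and Heyde, 1980, Corollary 3.1). ∎

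#### 3.2.4 The remainder terms

**Proposition 7.** *Under the conditions of Lemma 5, for large $n$, on $\Omega$,*
$$
|(y_m+g)^\top\Delta|+|Q|\le Cm_0\Bigl(\frac\eta n\Bigr)^{1/2}\Bigl\{\gamma^{m-m_0+1}H^{1/2}+\Bigl(\frac{sH}L\Bigr)^{1/2}+\Bigl(\frac m{m_0}\Bigr)^{1/2}\frac H{n^{1/2}}\Bigr\}.
$$

*Proof.* By Lemmas 4 and 5 and $1/\eta\le m_0$, the first two terms bound $\|y_m\|\|\Delta\|$ and $\|g\|_\infty\|\Delta\|_1$.

The fourth root of the left side of (A3) is a seminorm in $v$. Splitting $v$ into pieces of size $s$ bounds it by $B\|v\|_*$ for every $v$, where $\|v\|_*:=\|v\|+s^{-1/2}\|v\|_1$. The derivative of $z_j^\top V_j(\beta)\Delta$ with respect to $\beta$ in direction $v$ is
$$
\frac mn\sum_{k\in\mathcal B_j}E_{k,\beta}\{(z_j^\top\tilde Z)(\Delta^\top\tilde Z)(v^\top\tilde Z)\},\qquad\tilde Z:=Z-E_{k,\beta}Z.
$$
For $\|\beta-\beta^o\|_1\le1$, Hölder's inequality with exponents $2,4,4$ and the moment comparisons at (7) bound this by $C\|z_j\|\|\Delta\|_*\|v\|_*$. Integrating from $\beta^o+t\Delta$ to $\hat\beta_j$, and using Lemmas 4 and 5(i), we obtain
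$$
|Q|\le\frac{C\eta H}n\sum_j\|z_j\|\Bigl(\frac mj\Bigr)^{1/2}\le\frac{C(\eta m_0m)^{1/2}H}n.\qquad∎
$$

#### 3.2.5 Completion of the proof

We have $\gamma^{m-m_0}\le e^{-\eta(m-m_0)/C}=o(H^{-1/2})$, so all three terms in braces in Proposition 7 tend to zero. The normal limit follows from (5) and Proposition 6.

For $j\le m_0$, Lemma 5(iii) gives $1\le4a_j^2\theta_j\,z_j^\top V_jz_j$. By Hölder's inequality and (10), on $\Omega$,
$$
\Bigl(\sum_{j\le m_0}\theta_j^{-1/3}\Bigr)^3\le4A^2\sum_jz_j^\top V_jz_j=\{1+o(1)\}\frac{m_0^2m}{\hat\sigma^2}.
$$
Since $\theta_j\in[1/\kappa_2,1/\kappa_1]$ and $m_0/m\to1$, the variance bound follows. ∎

### 3.3 Proof of Theorem 2

#### 3.3.1 The upper bound

Use $\hat b$ with $c=e_1$, $\eta=1$ and a minimising value of $m_0$. Since $(d/n)^{1/2}=o(1/m)$, we have $\gamma=\rho+o(1/m)$. Thus $\gamma^j\le2\rho^j$ for $j\le m$ and large $n$.

On $\Omega$, Lemma 5 and (9) give $A\ge m_0/C$ and $\langle M\rangle\le Cm_0m/n$. Stopping the martingale shows that $\mathbb P(|M|>x,\langle M\rangle\le v)\le v/x^2$. By (5) and Proposition 7, the interval $\hat b\pm C\alpha^{-1/2}Rn^{-1/2}$ therefore has the required coverage for large $n$.

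The two special cases follow from the formula for $R$. We always have $R\ge\max(1,\rho^mH^{1/2})$. For the reverse inequalities, take $m_0=1$ when $m\le(1-\epsilon)m_*$, and $m_0=m-\lceil m_*\rceil+1$ when $m\ge(1+\epsilon)m_*$.

#### 3.3.2 A design that hides one direction

We use a design that is uninformative about one direction at a time. In each period this direction turns towards a new sparse vector, just far enough to satisfy (A2).

There is a $K\in\{0,\dots,m\}$ such that
$$
(m-K)R^2\le m,\qquad R\le\rho^KH^{1/2}. \tag{11}
$$
Indeed, take $K=m-m_0+1$, where $m_0$ is the first index at which the second term in the definition of $R$ is at least the first. If there is no such index, take $K=0$. Since $R\ge1$, we have $K\le m_*=o(s)$.

For $j=1,\dots,K$, put $s_j:=\lceil(1-\rho^2)\rho^{2(K-j)}s/2\rceil$. Then $\sum_js_j\le s-1$ for large $n$. Among coordinates $2,\dots,p$, choose disjoint groups $\mathcal G_1,\dots,\mathcal G_K$, where $\mathcal G_j$ consists of $s_j$ cells of $D:=\lfloor(p-1)/s\rfloor$ coordinates each. Let $U_j$ equal $s_j^{-1/2}$ at one coordinate in each cell of $\mathcal G_j$, and zero elsewhere. Under our prior, these coordinates are independent and uniform.

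Set $\varrho:=\rho\{1-1/(2m)\}$, so that $\varrho^j\ge\rho^j/2$ for $j\le m$. Define unit vectors
$$
\nu_0:=e_1,\qquad\nu_j:=\varrho\nu_{j-1}+(1-\varrho^2)^{1/2}U_j,\qquad\nu_j^\perp:=(1-\varrho^2)^{1/2}\nu_{j-1}-\varrho U_j.
$$
For a small constant $\epsilon_0\in(0,1)$, let
$$
\delta:=\epsilon_0Rn^{-1/2},\qquad\beta_U:=\delta\varrho^{-K}\nu_K=\delta\Bigl\{e_1+(1-\varrho^2)^{1/2}\sum_{j=1}^K\varrho^{-j}U_j\Bigr\}.
$$
This vector is $s$-sparse and has first entry $\delta$. If $\mu$ is the largest of its other entries, then (11) gives
$$
n\|\beta_U\|^2\le4H,\qquad n\mu^2\le C\epsilon_0^2\log p. \tag{12}
$$

Take a refreshed cohort. In the first $m-K$ periods, all covariates are independent signs. Number the remaining periods $j=1,\dots,K$. In period $j$, draw covariates as
$$
Z=\begin{cases}\sqrt2\,(I-\nu_{j-1}\nu_{j-1}^\top)\xi&\text{in the first half},\\ \sqrt2\,\varepsilon\,\nu_j^\perp&\text{in the second half}.\end{cases}
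$$
Here $\varepsilon$ is a sign and
$$
\xi:=\xi'+\sum_{i<j}(\varepsilon_i-U_i^\top\xi')U_i,
$$
where the $\varepsilon_i$ and the entries of $\xi'$ are independent signs. The design does not use $U_j$ before the midpoint of period $j$.

In the first half of period $j$, we have $\beta_U^\top Z=\sqrt2\sum_{i\ge j}(\beta_U)_{\mathcal G_i}^\top\xi'$. In the second half, $\beta_U^\top Z=0$.

Let $P_U$ denote the model with this design, a fixed $U=(U_1,\dots,U_K)$ and $\beta^o=\beta_U$. We shall compare it with a model $P_0$ in which $\beta^o=0$, and each $U_j$ is selected from the past data at the midpoint of period $j$.

#### 3.3.3 Verification of the assumptions

This argument applies to $P_U$, and to $P_0$ with any selection rule. We have $\mathrm{Cov}(\xi)=I$, $\|\xi\|_\infty\le3$ and $U_i^\top\xi=\varepsilon_i$ for $i<j$. Hence $|\nu_{j-1}^\top\xi|\le1+(1-\rho)^{-1}$, and the covariates are bounded. They are also uniformly sub-Gaussian, being linear images of independent signs under maps of norm at most $\sqrt2$.

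The two population covariance matrices in period $j$ have average
$$
I-\nu_{j-1}\nu_{j-1}^\top+\nu_j^\perp\nu_j^{\perp\top}=I+U_jU_j^\top-\nu_j\nu_j^\top. \tag{13}
$$
Since $U_j^\top\nu_j=(1-\varrho^2)^{1/2}$, its eigenvalues are $1$ and $1\pm\varrho$.

Apply Lemma 8 to each risk set, conditionally on the past. With probability at least $1-1/n$, the unweighted fourth central moments are bounded on $s$-sparse unit vectors. On the same event, the unweighted covariances are within $C(mH^2/n)^{1/2}=o(1/m)$ of their population values on $d$-sparse unit vectors. By (12), $\|\beta_U\|_1\le2(sH/n)^{1/2}=o(1/m)$, so (7) transfers both statements to the weighted moments. As $\rho-\varrho=\rho/(2m)$, conditions (A2) and (A3) hold for large $n$.

The $U_j$ are orthonormal, and the $\nu_j$ have Gram matrix $(\varrho^{|i-j|})$. Every partial sum of the matrices $U_jU_j^\top-\nu_j\nu_j^\top$ thus has operator norm at most $(1+\rho)/(1-\rho)$. Together with (13), this proves (6), since an incomplete period contributes $O(1/m)$.

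#### 3.3.4 Comparison of the two models

We first remove the information carried by waiting times. Consider a failure with $r\ge n$ subjects at risk, and let $\varphi$ be the moment generating function of the current covariate law. Write $W$ for the waiting time and $i$ for the failing subject. Relative to $\beta=0$, the density of the covariates, $W$ and $i$ is
$$
e^{\beta^\top Z_i}\exp\Bigl\{-W\sum_{i'=1}^r(e^{\beta^\top Z_{i'}}-1)\Bigr\}.
$$
Define $\tilde P_U$ by replacing this density, at $\beta=\beta_U$, with $e^{\beta^\top Z_i}/\varphi(\beta)$. Under $\tilde P_U$, the waiting time is independent of the covariates and has mean $1/r$. The contribution of this failure to $\mathrm{KL}(\tilde P_U\,\|\,P_U)$ is therefore
$$
\varphi(\beta)-1-\log\varphi(\beta)+\frac1r\Bigl\{\frac{\varphi(2\beta)}{\varphi(\beta)}-\varphi(\beta)\Bigr\}\le C\Bigl(\|\beta\|^4+\frac{\|\beta\|^2}n\Bigr). \tag{14}
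$$
By (12), the sum over failures is $O(H^2/n)=o(1)$. Hence $\mathrm{TV}(\tilde P_U,P_U)\to0$, uniformly in $U$.

Let $X_0$ collect the first covariates of the subjects failing in the initial $m-K$ periods. For $j\ge1$, let $X_j$ collect the signs in $\mathcal G_j$ of the subjects failing in those periods and in the first halves of periods $1,\dots,j$. Take as reference measure the model with $\beta^o=0$ and $U$ drawn in advance from the prior, and regard $U$ as part of the final data. The formulae for $\beta_U^\top Z$ show that the prior mixture $\tilde P$ of the $\tilde P_U$ has density
$$
\Lambda_0(X_0)\prod_{j=1}^K\Lambda_j(X_j,U_j).
$$
Each factor is a product of terms $1+x\tanh u$, where $x$ is one of the recorded signs. We have $u=\delta$ in $\Lambda_0$, and $0\le u\le\sqrt2\mu$ in the other factors. Let $\bar\Lambda_j(X_j)$ be the prior average of $\Lambda_j(X_j,U_j)$.

We now specify $P_0$. At the midpoint of period $j$, draw $U_j$ with density $\Lambda_j(X_j,\cdot)/\bar\Lambda_j(X_j)$ relative to its prior. This rule uses only past data. It selects a sparse direction that appears to have predicted the earlier failures, although $\beta^o=0$. With this choice,
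$$
\frac{d\tilde P}{dP_0}=\Lambda_0(X_0)\prod_{j=1}^K\bar\Lambda_j(X_j). \tag{15}
$$

Under $P_0$, all entries of $X_0,\dots,X_K$ are independent signs. Each cell contributes to (15) an average of $D$ independent variables with mean one and second moment at most $e^{2n\mu^2}$. Thus
$$
\mathbb E_{P_0}\Bigl(\frac{d\tilde P}{dP_0}\Bigr)^2\le\exp\Bigl\{\frac{(m-K)n\delta^2}m+\frac sDe^{2n\mu^2}\Bigr\}\le\exp\{\epsilon_0^2+Cp^{C\epsilon_0^2-1/3}\},
$$
by (11), (12) and $p\ge s^3$. For small $\epsilon_0$ and large $n$, the total variation distance between $P_0$ and the prior mixture of the $P_U$ is therefore at most $(1-2\alpha)/2$.

A valid interval contains $0$ with probability at least $1-\alpha$ under $P_0$. It contains $\delta$ with probability at least $1-\alpha$ under the mixture. Under $P_0$, it thus contains both with probability at least $(1-2\alpha)/2$, and its expected length is at least $(1-2\alpha)\delta/2$. ∎

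### 3.4 Proof of Theorem 3

The two covariance matrices in Example 1 have eigenvalues bounded away from zero and infinity, and the $(1,1)$ entry of each inverse is $1$. Lemma 8 and (7) show that (A1)–(A3) hold and that $\max_j|\theta_j-1|=o_p(1)$. This is true under $P_J$, and also when $\beta^o=0$ and $J$ is selected from the first half of the data. By Theorem 1, the stated test has asymptotic level $\alpha$ and power at least $\Phi(h-q_\alpha)-o(1)$, uniformly in $J$.

For the converse, put $\delta:=hn^{-1/2}$. By (14), we may replace $P_J$ with the corresponding $\tilde P_J$. Its linear predictor is $\delta Z^{(1)}-\delta\zeta Z^{(J)}$ in the first half and $\delta\varepsilon$ in the second.

Let $X$ collect covariates $2,\dots,p$ of the subjects failing in the first half. Give $J$ the uniform prior, and construct $P_0$ as in Section 3.3.4, selecting $J$ from $X$. As in (15),
$$
\frac{d\tilde P}{dP_0}=\bar\Lambda(X)\prod_{k=1}^n(1+\varepsilon_k'\tanh\delta).
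$$
Here $\varepsilon_k'$ is the failing subject's value of $Z^{(1)}$ in the first half, and of $\varepsilon$ in the second. Under $P_0$, these are independent signs, while $\bar\Lambda(X)$ has mean one and variance at most $e^{h^2\zeta^2}/(p-1)\to0$. The log-likelihood ratio therefore converges in distribution to $N(-h^2/2,h^2)$ under $P_0$. The Neyman–Pearson lemma and Le Cam's third lemma give the bound. ∎

## Appendix

**Lemma 8.** *Let $Z_1,\dots,Z_r$ be independent and identically distributed, with mean zero, covariance $\Gamma$ and sub-Gaussian norm bounded by a constant. Let $\bar Z$ and $\hat\Gamma$ be their empirical mean and covariance. If $d\log(np)\le r$, then with probability at least $1-(np)^{-3}$,*
$$
|v^\top(\hat\Gamma-\Gamma)v|\le C\Bigl\{\frac{d\log(np)}r\Bigr\}^{1/2},\qquad\frac1r\sum_{i=1}^r\{u^\top(Z_i-\bar Z)\}^4\le C\Bigl(1+\frac{H^2}r\Bigr)
$$
*for all $d$-sparse unit vectors $v$ and all $s$-sparse unit vectors $u$. Here $C$ depends only on the sub-Gaussian bound.*

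*Proof.* For fixed $v$ and $x\ge1$, Bernstein's inequality and the sub-Gaussian bound for $v^\top\bar Z$ give
$$
|v^\top(\hat\Gamma-\Gamma)v|\le C\{(x/r)^{1/2}+x/r\}
$$
with probability at least $1-4e^{-x}$. Apply this on a $1/4$-net of the unit sphere of each support. These nets have at most $(9p)^d$ points in total. Taking $x$ to be a large multiple of $d\log(np)$ proves the first bound.

For fixed $u$, each $|u^\top Z_i|$ is stochastically dominated by $C(1+|G_i|)$, where the $G_i$ are independent standard normal variables. Gaussian concentration for the $\ell_4$ norm gives
$$
\Bigl\{\sum_i(u^\top Z_i)^4\Bigr\}^{1/4}\le C(r^{1/4}+x^{1/2})
$$
with probability at least $1-e^{-x}$. Use $1/2$-nets with at most $(5p)^s$ points in total, and take $x$ to be a large multiple of $H$. Centring multiplies the $\ell_4$ norm by at most two. ∎
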